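# Justified Representation: The Cost of Upgrading from Hare to Droop

Claude

*Autonomous unpublished manuscript*

**Abstract.** With $n$ voters and $k$ seats, the Method of Equal Shares (MES) satisfies Extended Justified Representation (EJR) and EJR+ for the Hare quota $\frac nk$, but not for the Droop quota $\frac n{k+1}$. Casey and Elkind repair this by running the rule with a larger budget. Since MES often leaves seats empty, one may hope to keep its winners and fill these seats instead. We show that this is not always possible, and measure the cost of the upgrade in two ways.

If all winners are kept and the quota stays at $\frac n{k+1}$, then $k/\ln(k+1)$ extra seats always suffice for Droop-EJR+. In the worst case, $(1-o(1))k/\ln k$ are necessary, already for Droop-EJR. For EJR+ with quota $(1-\varepsilon)\frac nk$ and fixed $\varepsilon\in(0,1)$, the worst case is asymptotically $k/\ln(1/\varepsilon)$. If the committee may not grow, almost all winners may have to go: there are elections where MES fills $k-o(k)$ seats, yet every size-$k$ Droop-EJR+ committee contains only $O(k^{5/6}\log k)$ of its winners. We also find the worst-case number of extra seats, up to lower-order terms, for two related rules. For both it is linear in $k$.

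## 1 Introduction

In approval-based multiwinner voting, the Justified Representation axioms [1,4] promise $\ell$ representatives to every cohesive group that is as large as $\ell$ quotas. The usual quota is the Hare quota $\frac nk$. Casey and Elkind [6] show that the standard axioms remain satisfiable under the more demanding Droop quota, which protects all groups of more than $\ell\cdot\frac n{k+1}$ voters.

Rules that have the Hare quota built in, such as the Method of Equal Shares (MES) [12], fail the Droop axioms. Casey and Elkind therefore modify them: for instance, their Droop MES raises each voter's budget by a factor of about $1+\frac1k$. However, their counterexample for MES [6, Proposition 1] relies on an empty seat, and filling that seat removes the violation. They also prove that filling the empty seats of MES with SeqPhragmén always gives the Droop version of Full Proportional Justified Representation [6, Corollary 4]. This suggests the following question.

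> Can we obtain Droop-EJR or Droop-EJR+ by completing the outcome of standard MES? If not, how many seats must be added, or how many winners removed?

The two quotas differ by one seat's worth of budget, so one might expect one seat, or a few, to be enough. Both costs turn out to be much larger.

### 1.1 Our Contribution

In Section 3 we keep all MES winners and let the committee grow. Suppose the quota is lowered by a factor of $1-\varepsilon$, for any $\varepsilon\in(0,1)$. We show that a greedy completion achieves EJR+ with at most $k/\ln(1/\varepsilon)$ extra seats (Theorem 1). For every fixed $\varepsilon$, the coefficient $1/\ln(1/\varepsilon)$ is optimal as $k\to\infty$ (Theorem 2). The Droop quota corresponds to $\varepsilon=\frac1{k+1}$. Here the bound is again asymptotically tight, even for EJR (Theorem 3).

In Section 4 we fix the committee size. We construct elections, with very many candidates, where MES fills almost all seats and is almost disjoint from every Droop-EJR+ committee (Theorem 4). Our lower bounds for MES do not depend on tie-breaking.

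Section 5 considers Exact Equal Shares (EES) [10] and the Greedy Justified Candidate Rule (GJCR) [4]. MES and EES have the same guarantees throughout [6], but their upgrade costs differ by a factor of $\Theta(\log k)$. Table 1 summarizes the bounds.

**Table 1.** Worst-case number of extra seats needed to extend the output of a Hare rule. Lower bounds hold for Droop-EJR, and upper bounds hold for Droop-EJR+. The lower bound for GJCR uses worst-case tie-breaking.

| Rule | Lower bound | Upper bound |
|---|---|---|
| MES | $(1-o(1))\,k/\ln k$ (Th. 3) | $k/\ln(k+1)$ (Th. 1) |
| EES | $\frac{\ln2}2k-O(\sqrt k)$ (Th. 5) | $\frac{\ln 2}2k+O(1)$ (Th. 5) |
| GJCR | $\lfloor k/2\rfloor$ (Th. 5) | $k/2+O(1)$ (Th. 5) |

### 1.2 Related Work

The closest work is that of Casey and Elkind [6]. Janson [8] computes the quotas guaranteed by many classical rules. Becker and Frank [3] study the smallest quota that is achievable in a given election, and our scaled axioms are essentially theirs.

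Brill and Peters [5] complete the outcomes of rules such as MES in order to obtain welfare and coverage guarantees. Baychkov et al. [2] study rules that are run in sequence, including MES run on top of preselected projects. Kraiczy and Elkind [9] and Kraiczy et al. [10] track how the outcome of EES changes as the budget grows; there, earlier winners may be dropped. Dong et al. [7] study sequences of swaps between proportional committees. We are not aware of earlier bounds on the cost of completing MES to a smaller quota.

Brill and Peters [4] show that *some* EJR+ committee of size $k$ extends to an EJR+ committee of size $k+1$. In contrast, our results show that adding one seat can force out almost all MES winners (Corollary 2).

We borrow three ideas. Our greedy completion and its charging argument adapt GJCR [4]. The idea of inspecting the first expensive purchase comes from the proof that MES satisfies EJR [12]. Our upper bound for EES starts from its known stability property [10,11].

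## 2 Preliminaries

An *election* consists of a set $C$ of candidates, a set $N$ of $n$ voters, a ballot $A_i\subseteq C$ for each $i\in N$, and a committee size $k$. We write $N_c=\{i\in N:c\in A_i\}$ and $[t]=\{1,\dots,t\}$.

We measure groups in Hare quotas. Each voter has *weight* $\omega=k/n$, and a group $S$ has weight $\mu(S)=\omega|S|$, so $\mu(N)=k$. Our constructions specify finitely many groups of rational weight, which can be realized by a suitable choice of $n$.

### 2.1 Voting Rules

All three rules below use the Hare quota. They start with $W=\varnothing$ and may stop with $|W|<k$.

**Definition 1 (MES [12] and EES [10]).** Each voter starts with budget $b_i=1$, and each candidate costs $n/k$. Under MES, the *threshold* of $c\notin W$ is the least $q$ with $\omega\sum_{i\in N_c}\min\{b_i,q\}=1$, or $\infty$ if there is none. While some threshold is finite, MES buys a candidate with the smallest threshold $q$, and each of its supporters pays $\min\{b_i,q\}$.

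EES works in the same way, but the threshold of $c$ is the least value of $1/\mu(S)$ over groups $S\subseteq N_c$ whose members all have budget at least $1/\mu(S)$. Each member of $S$ pays this amount.

**Definition 2 (GJCR [4], as stated in [6]).** The rule looks for a candidate $c\notin W$, an integer $\ell\ge1$ and a group $S\subseteq N_c$ with $\mu(S)\ge\ell$ whose members each approve fewer than $\ell$ candidates in $W$. While such a triple exists, it picks any one with the largest $\ell$ and adds $c$ to $W$. We omit the final step that fills the remaining seats arbitrarily.

For the output $W$ of a rule, we write $u_i=|A_i\cap W|$. Under MES and EES, $r_i$ denotes the final budget of voter $i$, so $|W|+\omega\sum_{i\in N}r_i=k$.

### 2.2 Representation Axioms

Fix $\varepsilon\in(0,1)$. For a positive integer $\ell$, a group $S$ is *$\ell$-large* if $\mu(S)>(1-\varepsilon)\ell$.

**Definition 3.** Let $W'\subseteq C$ be a set of any size.

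- $W'$ provides *EJR$_\varepsilon$* if, for every $\ell$, each $\ell$-large group with at least $\ell$ commonly approved candidates contains a voter $i$ with $|A_i\cap W'|\ge\ell$.
- A *violation* of $W'$ is a triple $(c,S,\ell)$ such that $c\notin W'$, the group $S\subseteq N_c$ is $\ell$-large, and $|A_i\cap W'|<\ell$ for all $i\in S$. The set $W'$ provides *EJR+$_\varepsilon$* if it has no violation.

For $\varepsilon=\frac1{k+1}$, these axioms are Droop-EJR and Droop-EJR+ [6]. The Hare axioms use the condition $\mu(S)\ge\ell$ instead. EJR+$_\varepsilon$ implies EJR$_\varepsilon$, and both are preserved when candidates are added. The quota always depends on $k$, not on $|W'|$.

**Definition 4.** A rule *needs $x$ extra seats* for an axiom in an election if the smallest superset of its output that provides the axiom has size $k+x$.

We can now answer the first part of our question.

**Example 1.** Let $n=32$ and $k=4$, so each candidate costs 8. Three disjoint parties of 14, 10 and 8 voters approve $a$, $b$ and $e$, respectively. Two disjoint groups $S_1,S_2$ each contain 7, 5 and 1 voters from these parties. The voters in $S_j$ also approve $c_j$ and $c_j'$.

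MES first buys $a$, as $\frac8{14}<\frac8{13}$. The threshold of $c_j$ and $c'_j$ rises to $\frac56>\frac45$, so MES buys $b$. Each $S_j$ now has total budget 5, so MES buys $e$ and stops. Since $13>2\cdot\frac{32}5$, Droop-EJR requires one of $c_j,c_j'$ for each $j$, but only one seat is left.

All our upper bounds use the *greedy completion*: while the current set has a violation $(c,S,\ell)$, choose one with the largest $\ell$ and add $c$. The result provides EJR+$_\varepsilon$. For rational $\varepsilon$ it can be computed in polynomial time, by sorting the supporters of each candidate by the number of selected candidates they approve.

**Lemma 1.** *Let $W\subseteq C$, and let $\theta\geq 0$ and $r_i\ge0$ $(i\in N)$ be numbers with $|W|+\omega\sum_{i\in N}r_i\le k$. Suppose that every violation $(c,S,\ell)$ of $W$ satisfies*
$$\omega\sum_{i\in S}\frac{r_i+\theta}{\ell-u_i}\ge1.\tag{1}$$
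*Then the greedy completion of $W$ has size at most $(1+\theta)k$.*

*Proof.* A violation of a set is also a violation of each of its subsets. Hence all chosen triples are violations of $W$, and their levels $\ell$ are non-increasing.

Suppose voter $i$ belongs to $t\geq 1$ of the chosen groups, with levels $\ell_1\ge\dots\ge\ell_t$. When the last of them is chosen, she approves at least $u_i+t-1$ and at most $\ell_t-1$ selected candidates. Thus $t\le\ell_t-u_i$, and so $\sum_{j\in[t]}\frac1{\ell_j-u_i}\le1$. Summing (1) over all steps, we find that the number of steps is at most $\omega\sum_{i\in N}(r_i+\theta)\le k-|W|+\theta k$. ∎

## 3 Adding Seats to Equal Shares

Throughout this section, $L=\ln(1/\varepsilon)$.

### 3.1 Upper Bound

At each price, the fact that MES does not buy $c$ limits the budgets of the supporters of $c$. We obtain (1) by integrating these limits over the prices.

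**Theorem 1.** *For every $\varepsilon\in(0,1)$ and every election, the greedy completion of an MES outcome provides EJR+$_\varepsilon$ and has size at most $k+k/\ln(1/\varepsilon)$.*

*Proof.* Let $(c,S,\ell)$ be a violation of the MES outcome $W$, and let $M=(1-\varepsilon)\ell$. We verify (1) with $\theta=1/L$.

For $s>0$, let $b_i(s)$ be the budget of $i$ just before the first purchase with threshold at least $1/s$. If there is no such purchase, let $b_i(s)=r_i$. At that moment the threshold of $c$ is at least $1/s$. Thus $\omega\sum_{i\in S}\min\{b_i(s),1/s\}\le1$, that is,
$$\omega\sum_{i\in S}\min\{1,s\,b_i(s)\}\le s.\tag{2}$$
For $0\le x<\ell$ we have
$$\int_0^x\frac{s\,ds}{(\ell-s)^2}=\frac x{\ell-x}-\ln\frac\ell{\ell-x}.\tag{3}$$
Define
$$\Phi_i=\int_0^M\frac{\min\{1,s\,b_i(s)\}}{(\ell-s)^2}\,ds.$$
Then (2) and (3) give
$$\omega\sum_{i\in S}\Phi_i\le\frac M{\ell-M}-L.\tag{4}$$
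We claim that each $i\in S$ satisfies
$$\Phi_i\ge\frac1{\ell-M}-\frac{1+Lr_i}{\ell-u_i}.\tag{5}$$

If $u_i\ge M$, the right-hand side is at most 0, so assume $u_i<M$. Let $s_i=u_i/(1-r_i)$, with $s_i=\infty$ if $r_i=1$. If $r_i<1$, voter $i$ spends $1-r_i$ on at most $u_i$ candidates, so one of her payments is at least $1/s_i$. For $s>s_i$, that purchase has threshold above $1/s$, so it has not yet happened at the moment defining $b_i(s)$. Therefore
$$\min\{1,s\,b_i(s)\}=1\quad\text{for }s>s_i.$$

Now put $g=\ell-u_i\ge1$, $x=\min\{s_i,M\}>0$ and $r=1-u_i/x$. Since $u_i\le x\le s_i$, we have $0\le r\le r_i$. For $s\le x$ we have both $sr\le x-u_i\le g$ and $sr\le s\,b_i(s)$. Therefore
$$\min\{1,s\,b_i(s)\}\ge sr/g\quad\text{for }s\le x.$$

We split the integral at $x$ and use (3), together with $\ln\frac{\ell}{\ell-x}\le L$, to obtain
$$\Phi_i\ge\frac rg\left(\frac x{\ell-x}-L\right)+\frac1{\ell-M}-\frac1{\ell-x}=\frac1{\ell-M}-\frac{1+Lr}g.$$
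The equality uses $rx=g-(\ell-x)$. As $r\le r_i$, this proves (5).

Finally, (4), (5) and $\mu(S)>M$ imply
$$\omega\sum_{i\in S}\frac{1+Lr_i}{\ell-u_i}\ge L+\frac{\mu(S)-M}{\ell-M}\ge L.$$
Dividing by $L$ gives (1), and Lemma 1 completes the proof. ∎

### 3.2 Ladder Elections

Our lower bounds for MES share one construction. It has *challengers*, each supported by slightly less than $\ell$ Hare quotas of voters. Some supporters first spend most of their money on other candidates. This raises the challenger's threshold, so further supporters buy somewhat more expensive candidates, which raises it again. In this way a tiny initial shortfall grows geometrically.

**Definition 5.** Let $\ell\ge2$ be an integer. A *ladder* is a sequence of rationals $0<y_1<\dots<y_T<y_{T+1}=\ell$ such that $y_1<\varepsilon\ell$ and each $y_t$ is either less than 1 or an integer. Its *length* is
$$B=\sum_{t\in[T]}\left(\frac{y_{t+1}}{y_t}-1\right).$$

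Given a ladder, let $d_t=\lceil y_t\rceil$, $\sigma_t=\ell-y_t$, and $\rho_t=1-(\ell-d_t)/\sigma_t$ for $t\in[T]$, and let $\sigma_{T+1}=0$. Thus $\rho_t$ is the budget left after $\ell-d_t$ payments of $1/\sigma_t$. Checking the two cases for $y_t$, we see that
$$\sigma_t\rho_t=1-y_t/d_t\qquad\text{and}\qquad0\le\rho_t\le1/\ell.$$

**Lemma 2.** *For every ladder there are positive rationals $w_1,\dots,w_T$ such that*

- *(a) $w_t\le d_t(y_{t+1}/y_t-1)$ for all $t\in[T]$;*
- *(b) $\sum_{t\in[T]} w_t>(1-\varepsilon)\ell$;*
- *(c) $\sum_{j<t}w_j\rho_j+\frac1{\sigma_t}\sum_{j\ge t}w_j<1$ for all $t\in[T]$.*

*Proof.* Since $y_1<\varepsilon\ell$, there is a rational $z_1\in(0,1)$ with $z_1\sigma_1>(1-\varepsilon)\ell$. Define
$$a_t=d_t\left(\frac{y_{t+1}}{y_t}-1\right),\qquad z_{t+1}=\frac{z_t}{1+a_t\rho_t},\qquad w_t=a_tz_{t+1}.$$
Then (a) holds because $z_{t+1}<1$. Moreover, $z_t-z_{t+1}=w_t\rho_t$, and so
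$$\sigma_tz_t-\sigma_{t+1}z_{t+1}=\sigma_t\rho_tw_t+(y_{t+1}-y_t)z_{t+1}=\left(1-\frac{y_t}{d_t}\right)w_t+\frac{y_t}{d_t}w_t=w_t.$$
Telescoping gives $\sum_{j<t}w_j\rho_j=z_1-z_t$ and $\sum_{j\ge t}w_j=\sigma_tz_t$. Hence (b) holds, and the left-hand side of (c) equals $z_1<1$. ∎

**Definition 6.** Fix a ladder and weights as in Lemma 2. Let $G$ be a positive common multiple of $d_1,\dots,d_T$ with
$$GB+T\ell\le k.\tag{6}$$
The *ladder election* is built as follows.

- There are $m_t$ *parties of type $t$*, each of weight $\sigma_t$, and all parties are disjoint. For $t<T$ we set $m_t=\lceil Gw_t/(d_t\sigma_t)\rceil$. We take $m_T$ as large as possible subject to $\sum_tm_t\sigma_t\le k$. The remaining voters, of weight less than $\sigma_T$, approve nobody.
- Each party of type $t$ has its own $\ell-d_t$ *party candidates*, approved exactly by its members.
- Among the voters of type $t$ we choose $G/d_t$ disjoint *cells* of weight $w_t$. Each cell takes the same weight from every party of type $t$.
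- There are $G$ challengers $c_1,\dots,c_G$. The $j$-th cell of type $t$ approves the challengers $c_g$ with $(j-1)d_t<g\le jd_t$.

The cells fit inside the parties. For $t<T$ this follows from the choice of $m_t$. For $t=T$, it follows from (6) and Lemma 2(a), since
$$m_T\sigma_T\ge k-T\ell-\sum_{t<T}\frac{Gw_t}{d_t}\ge \frac{Gw_T}{d_T}.$$

Each challenger is approved by exactly one cell of each type. By Lemma 2(b), its supporters form an $\ell$-large group. In the *cloned* ladder election, each challenger is replaced by $\ell$ copies.

**Lemma 3.** *In a ladder election, cloned or not, MES selects exactly the party candidates. There are at least $k-\ell-k/\ell$ of them.*

*Proof.* Suppose that MES has so far bought only party candidates, in order of type, with each cost split equally within the party. Let $t$ be the smallest type with a candidate left.

Since $\ell-d_j\le\sigma_j$, a party of type $j$ can afford all its candidates. Its remaining candidates therefore have threshold $1/\sigma_j$, which is smallest for $j=t$. Voters of type $j<t$ have budget $\rho_j$, so by Lemma 2(c) each challenger has threshold greater than $1/\sigma_t$. Thus MES buys a party candidate of type $t$.

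Once all party candidates are bought, no challenger is affordable. Indeed, $\sum_jw_j\rho_j<1$ by Lemma 2(c) and $\rho_T\le1/\sigma_T$. Finally, the number of party candidates is $\sum_tm_t\sigma_t(1-\rho_t)\ge(k-\ell)(1-1/\ell)$. ∎

**Lemma 4.**

1. *In a ladder election, every set that provides EJR+$_\varepsilon$ contains all $G$ challengers.*
2. *In a cloned ladder election where all $d_t$ are powers of two, every set that provides EJR$_\varepsilon$ contains at least $G$ copies of challengers.*

*Proof.* In the first case, each supporter of $c_g$ approves exactly $(\ell-d_t)+d_t=\ell$ candidates, where $t$ is her type. If $c_g$ is omitted, then $(c_g,N_{c_g},\ell)$ is a violation.

In the second case, let $W'$ provide EJR$_\varepsilon$. Call an interval $\{(j-1)d_t+1,\dots,jd_t\}$ *full* if $W'$ contains at least $d_t$ copies of challengers with indices in it. For each $g$, some supporter of $c_g$ approves $\ell$ members of $W'$. At most $\ell-d_t$ of these are party candidates, so $g$ lies in a full interval. As the $d_t$ are powers of two, any two intervals are nested or disjoint. Hence the maximal full intervals partition $[G]$, and $W'$ contains at least $G$ copies. ∎

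In both cases, Lemmas 3 and 4 show that the number of extra seats needed by MES is at least
$$G-\ell-k/\ell.\tag{7}$$

### 3.3 Lower Bounds

By (6), we can take $G\approx k/B$. The length $B$ is a Riemann sum for $\int_{y_1}^\ell dy/y$, so a fine ladder that starts near $\varepsilon\ell$ has length close to $L$.

**Theorem 2.** *Fix $\varepsilon\in(0,1)$. As $k\to\infty$, the worst-case number of extra seats that MES needs for EJR+$_\varepsilon$ is $(1-o(1))\,k/\ln(1/\varepsilon)$.*

*Proof.* The upper bound is Theorem 1. For the lower bound, fix $\ell>1/\varepsilon$, and let the ladder consist of all integers from $\lceil\varepsilon\ell\rceil-1$ to $\ell$. Let $G$ be the largest multiple of $\ell!$ that satisfies (6). By (7), MES needs at least $(1/B-1/\ell)k-O_\ell(1)$ extra seats. As $\ell\to\infty$, the length $B=\sum_{y=y_1}^{\ell-1}1/y$ tends to $L$, and the claim follows. ∎

For the Droop quota we have $\varepsilon\ell<1$, so the ladder must start below 1.

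**Theorem 3.** *There is a constant $L_0$ with the following property. Whenever $L=\ln(1/\varepsilon)$ satisfies $L_0\le L\le k^{1/5}$, there is an election with committee size $k$ where MES needs at least*
$$\left(1-O\!\left(\frac{\log L}{L}\right)\right)\frac kL$$
*extra seats for EJR$_\varepsilon$. The implied constant is absolute.*

*Proof.* Let $\ell$ be the power of two with $L^2\le\ell<2L^2$. Let $p=\lceil L\rceil$, $J=p(p+1)$ and $\beta=1+1/p$. Consider the sequence
$$\beta^{-J},\ \dots,\ \beta^{-1},\ 1,\ 2,\ 4,\ \dots,\ \ell.$$
Since $\ln\beta\ge\frac1{p+1}$, we have $\beta^{-J}\le e^{-p}\le\varepsilon<\varepsilon\ell$, so this is a ladder. All $d_t$ are powers of two. Moreover, $T=J+\log_2\ell=O(L^2)$ and
$$B=J/p+\log_2\ell=L+O(\log L).$$

Let $G$ be the largest multiple of $\ell$ that satisfies (6). Then $G\ge(k-O(L^4))/B-\ell$, which is positive if $L_0$ is large enough. By (7), in the cloned ladder election MES needs at least
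$$\frac{k-O(L^4)}{L+O(\log L)}-4L^2-\frac k{L^2}$$
extra seats. Since $k\ge L^5$, this gives the stated bound. ∎

Setting $\varepsilon=\frac1{k+1}$ in Theorems 1 and 3, we obtain the cost of the upgrade from Hare to Droop.

**Corollary 1.** *For both Droop-EJR and Droop-EJR+, the worst-case number of extra seats that MES needs is at most $k/\ln(k+1)$ and at least $(1-O(\frac{\log\log k}{\log k}))\,k/\ln k$.*

Theorem 3 also rules out quotas that are much closer to the Hare quota. For large $k$, no way of completing MES to $k$ seats guarantees EJR$_\varepsilon$ with $\varepsilon=\exp(-k^{1/5})$. On the other hand, by Theorem 1, such a completion always exists when $\varepsilon<e^{-k}$.

## 4 Replacing the Winners of Equal Shares

Suppose now that the committee cannot grow. One might expect that removing about $k/\ln k$ winners makes enough room for the challengers. However, a removed winner may have many supporters who approve no challenger, and these voters may be entitled to a replacement. Each removal then frees only a small fraction of a seat.

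**Theorem 4.** *For all sufficiently large $k$ there is an election whose unique MES outcome $W$ has size $k-O(k^{2/3})$, and in which every set $W'$ of size at most $k+1$ that provides Droop-EJR+ satisfies*
$$|W\cap W'|=O(k^{5/6}\log k).$$

*Proof.* Let $\varepsilon=\frac1{k+1}$, $h=\lfloor k^{1/6}\rfloor$, $\ell=h^2$ and $J=\lceil\log_2(k+1)\rceil$. We start from the ladder election for
$$2^{-J},\ \dots,\ 2^{-1},\ 1,\ \ell-h,\ \ell$$
with $G=h(\ell-h)$. Here $T=J+2$ and $B\le J+\ell$. Hence $GB+T\ell=O(h^5)$, and (6) holds for large $k$.

By Lemma 2(a), we have $w_t\le1$ for $t\le J$, as well as $w_{J+1}\le\ell-h-1$ and $w_T\le h$. By Lemma 2(b), these weights sum to more than $\ell-1$, so $w_T>h-J$. There are $h$ cells of type $T$, and their total weight $\Lambda=hw_T$ satisfies
$$h(h-J)<\Lambda\le h^2.$$

Each party of type $T$ has weight $h$ and has $h$ candidates. Let $P=m_Th$ be the total weight of these parties. Call a voter of type $T$ a *bystander* if she is in no cell. Each party of type $T$ contains bystanders of weight $h(1-\Lambda/P)$.

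Choose a rational $h'$ with $(1-\varepsilon)h<h'<h$, and choose $n$ so that $h'$ is also a multiple of $\omega$. For every set of bystanders of weight $h'$, we add $h$ *substitutes*, approved by exactly this set.

A substitute always has threshold at least $1/h'>1/h$, which exceeds the threshold of every party candidate. Once all party candidates are bought, the bystanders have no money. Thus Lemma 3 still applies: $W$ consists of the party candidates, and $|W|\ge k-\ell-k/\ell=k-O(k^{2/3})$.

Now let $W'$ be as in the statement. We count three kinds of members of $W'$.

1. *Challengers.* Their supporters approve no substitutes, so the proof of Lemma 4(1) still applies. Hence $W'$ contains all $G$ challengers.

2. *Party candidates of type $t<T$.* Each party of such a type has weight at least $\ell-1$ and has $\ell-1$ candidates. By Droop-EJR, one of its members approves $\ell-1$ candidates in $W'$. She approves at most one challenger, so $W'$ contains at least $\ell-2$ candidates of this party.

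3. *Party candidates of type $T$ and substitutes.* Suppose $W'$ contains $x$ of the former and $x'$ of the latter. The bystanders who approve fewer than $h$ members of $W'$ have total weight less than $h'$, since otherwise a set of them of weight $h'$ would contradict Droop-EJR. Counting the weighted approvals that bystanders give to $W'$, we get
$$xh(1-\Lambda/P)+x'h\ge h(P-\Lambda-h).$$

Adding these three counts gives
$$|W'|\ge G+(\ell-2)\sum_{t<T}m_t+P-\Lambda-h+\frac{x\Lambda}P.$$
On the other hand, the choice of $m_T$ gives
$$|W'|\le k+1\le\sum_{t<T}m_t\sigma_t+P+h+1.$$
Since $\sigma_t<\ell$ for $t\le J$ and $\sigma_{J+1}=\ell-1$, it follows that
$$\frac{x\Lambda}P\le2\sum_{t\le J}m_t+m_{J+1}-G+\Lambda+2h+1.\tag{8}$$

The ratio $\frac G{\ell-1}=\frac{h^2}{h+1}$ lies between $h-1$ and $h$. Hence $m_t\le h$ for $t\le J$, and
$$m_{J+1}\le\frac{G(\ell-1-h)}{\ell-1}+1\le G-h(h-1)+1.$$
As $\Lambda\le h^2$, the right-hand side of (8) is at most $2Jh+3h+2\le(2J+4)h$. Using $P\le k$ and $\Lambda>h(h-J)$, we conclude that
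$$x\le k\cdot\frac{2J+4}{h-J}=O(k^{5/6}\log k).$$
Finally, $W$ contains at most $GB+T\ell=O(k^{5/6})$ candidates of types other than $T$. ∎

In particular, in these elections every completion of MES to $k$ seats is almost disjoint from the outcome of Droop MES. Moreover, Hare-EJR+ for $k+1$ seats implies Droop-EJR+ for $k$ seats. We therefore obtain a consequence that involves only the Hare quota.

**Corollary 2.** *There are approval profiles where MES with $k$ seats selects $k-o(k)$ candidates, but every committee of size $k+1$ that provides Hare-EJR+ for $k+1$ seats contains only $o(k)$ of them.*

## 5 Exact Equal Shares and the Greedy Justified Candidate Rule

Under MES, a voter who cannot pay a full share still contributes what she has left. Under EES she contributes nothing, so a tiny shortfall has a large effect at once. This makes the cost of the upgrade linear.

**Theorem 5.** *For both Droop-EJR and Droop-EJR+, the worst-case number of extra seats lies*

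1. *between $\frac{\ln2}2k-O(\sqrt k)$ and $\frac{\ln2}2k+O(1)$ for EES;*
2. *between $\lfloor k/2\rfloor$ and $k/2+O(1)$ for GJCR with worst-case tie-breaking.*

*Proof.* We prove the lower bounds here and the upper bounds in Appendix A. Let $\varepsilon=\frac1{k+1}$.

For EES, assume that $k$ is large, and let $T=\lceil\sqrt k\,\rceil$ and $G=\lfloor k/2\rfloor-T$. Choose equally spaced rationals $\sigma_1>\dots>\sigma_T=1$ with $\sigma_1<2$, and a rational $\lambda<1$, such that $\lambda\sigma_1>2(1-\varepsilon)$. Set $\sigma_{T+1}=0$ and $w_t=\lambda(\sigma_t-\sigma_{t+1})$.

For each $t$, create $\lceil Gw_t/\sigma_t\rceil$ parties of weight $\sigma_t$ with one candidate each. Their total weight is at most $2G+2T\le k$, and the remaining voters approve nobody. Choose $G$ disjoint groups, each containing weight $w_t$ of voters of each type $t$. Give each group two challengers of its own.

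Each group has weight $\lambda\sigma_1<2$, so anyone who pays for a challenger must pay more than $\frac12$. A voter who has paid for her party candidate has less than $\frac12$ left. If $t$ is the smallest type with a candidate left, the members of a group who have not yet paid have weight at most $\lambda\sigma_t<\sigma_t$. Hence EES buys exactly the party candidates. Their number is at least
$$G\lambda\left(1+\sum_{t<T}\frac{\sigma_t-\sigma_{t+1}}{\sigma_t}\right)\ge G\left(1+\ln2-O(1/\sqrt k)\right).$$
Each group is 2-large, and each of its members approves only one party candidate. Droop-EJR thus requires a challenger from every group. This gives at least $G(2+\ln2)-k-O(\sqrt k)=\frac{\ln2}2k-O(\sqrt k)$ extra seats.

For GJCR, take $k$ parties of weight 1 with one candidate each. Choose $\lfloor k/2\rfloor$ disjoint groups with weights in $(2(1-\varepsilon),2)$, and give each group two challengers of its own. No candidate has supporters of weight 2 or more, so GJCR only uses $\ell=1$, and it may select the $k$ party candidates. Again, Droop-EJR requires a challenger from every group. ∎

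## 6 Conclusions and Future Work

The modification of MES in [6] cannot be replaced by a completion method if the goal is Droop-EJR or Droop-EJR+. In the worst case, keeping all winners costs about $k/\ln k$ extra seats. For Droop-EJR+, keeping the committee size can cost almost all winners.

For Droop-EJR with a fixed committee size, Theorem 3 shows that $(1-o(1))k/\ln k$ winners may have to be removed. We do not know whether Theorem 4 extends to this weaker axiom. Our results concern the worst case, and it would be useful to measure how often MES can be completed to a Droop-EJR+ committee in real elections.

## A Omitted Proofs

*Proof of the upper bounds in Theorem 5.* Let $\varepsilon=\frac1{k+1}$, and let $W$ be the output of the rule.

For EES, let $\theta_0=\frac{\ln2}2$, and let $r_i$ be the final budgets. For GJCR, let $\theta_0=\frac12$, and set $r_i=1$ if $u_i=0$ and $r_i=0$ otherwise. Brill and Peters [4] show that the output of GJCR provides Hare-EJR+. They also show that it can be bought at cost $n/k$ per candidate by voters with unit budgets who pay only for candidates they approve. Hence $|W|+\omega\sum_ir_i\le k$ for both rules.

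Let $(c,S,\ell)$ be a violation of $W$, and let $F(\theta)$ denote the left-hand side of (1). It suffices to prove that
$$F(\theta_0)\ge1-K\varepsilon\tag{9}$$
for an absolute constant $K\geq 1$. Indeed, raising $\theta$ by $\Delta$ raises $F$ by at least $\Delta\mu(S)/\ell\ge\Delta/2$. Lemma 1 then applies with $\theta=\theta_0+2K\varepsilon$ and gives at most $\theta_0k+2K$ extra seats.

If $\ell=1$, all voters in $S$ have $r_i=1$, and (9) is immediate. So let $\ell\ge2$, and put
$$H(\ell)=\frac1{\ell-1}+\sum_{j=1}^{\ell-1}\frac1j.$$
This function is non-decreasing and unbounded, and $H(2)=2$.

We arrange the voters of $S$ along the interval $(0,\mu(S))$, each occupying length $\omega$. For each rule, we find an order in which the voter $i$ at position $x\in(j,j+1)$ has $u_i\ge j$; in particular, $\mu(S)\le\ell$. We also find a function $f:(0,\ell)\to[0,1]$ such that this voter satisfies $\frac{r_i+\theta_0}{\ell-u_i}\ge f(x)$, and
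$$I_\ell:=\int_0^\ell f(x)\,dx\ge\max\{1,\theta_0H(\ell)\}.\tag{10}$$

This implies (9). Since $\mu(S)>\ell-\varepsilon\ell$, we have $F(\theta_0)\ge I_\ell-\varepsilon\ell$. Choose $K$ so that $\theta_0H(\ell)\ge2$ for all $\ell>K$. For $\ell>K$ we use $\varepsilon\ell<1$, and for $\ell\le K$ we use $I_\ell\ge1$.

For both rules we set $f=\theta_0/(\ell-1)$ on $(0,1)$. This is a valid bound, because either $u_i\ge1$, or $u_i=0$ and $r_i=1$.

**GJCR.** Order the voters by non-decreasing $u_i$. By Hare-EJR+, the voter at $x\in(j,j+1)$ has $u_i\ge j$. For $j\ge1$ we set $f(x)=\theta_0/(\ell-j)$. Then $I_\ell=H(\ell)/2\ge1$, which gives (10).

**EES.** Let $v_i>0$ be the maximum of $r_i$ and all payments made by $i$. For every $q>0$, the voters in $N_c$ with $v_i\ge q$ have weight at most $1/q$. To see this, consider the moment just before the first purchase with threshold at least $q$, or the end of the run if there is none. All these voters then have budget at least $q$. If their weight exceeded $1/q$, the threshold of $c$ would be less than $q$, a contradiction.

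Order the voters by non-increasing $v_i$. The voter at $x\in(j,j+1)$ has $v_i\le1/x$. Hence $r_i\ge1-u_i/x$, and $1\le(u_i+1)v_i$ gives $u_i\ge j$.

Let $\alpha_{\ell-1}=1/\ell$, and let $\alpha_j=\min\{\frac1{j+1},\frac{\theta_0}{\ell-j-1}\}$ for $1\le j<\ell-1$. For $x\in(j,j+1)$ with $j\ge1$, set
$$f(x)=\frac{\theta_0+\min\{1-j/x,\ \alpha_j\}}{\ell-j}.$$
If $u_i=j$, this is a valid bound because $r_i\ge1-j/x$. If $u_i>j$, it is valid because $\frac{\theta_0}{\ell-j-1}\ge\frac{\theta_0+\alpha_j}{\ell-j}$. Integrating, we obtain
$$I_\ell=\theta_0H(\ell)+\sum_{j=1}^{\ell-1}\frac{(j+1)\alpha_j+j\ln(1-\alpha_j)}{\ell-j},$$
where each term of the sum is the integral of a non-negative function.

For $\ell=2$ this gives $I_2=2\theta_0+1-\ln2=1$. For $\ell=3,\dots,9$, evaluating the formula shows that $I_\ell$ exceeds $1.01$, $1.03$, $1.05$, $1.08$, $1.11$, $1.13$ and $1.15$, respectively. For $\ell\ge10$ we have $I_\ell\ge\theta_0H(10)>1.01$. This establishes (10) and completes the proof. ∎
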